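# Convergence and failure of robust backfitting with non-monotone scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust backfitting fits an additive model by cycling through univariate $M$-smoothers. It is recommended with a redescending score, but its convergence theory assumes a monotone one. We settle the general case when each smoother returns a global minimizer of its loss. We assume a bounded Lipschitz score, a bounded, symmetric and strictly unimodal error density, bounded components, and a design comparable to the product of its marginals. The population algorithm converges to the true regression function, for all such designs and components, if and only if there are two covariates or the expected score is monotone. Thus every redescending score can fail with three covariates, although the estimating equations have only one solution. For Tukey's bisquare loss and normal errors, we give a linear model with three nearly independent four-level covariates in which the error grows like the Fibonacci numbers. In this model the sample estimator, computed with local constant smoothers from the zero start, is inconsistent: with probability bounded away from zero, the algorithm converges to a fit whose error exceeds a positive power of the sample size.

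**Keywords:** Additive models; Coordinate descent; Inconsistency; Redescending $M$-estimators

## 1 Introduction

Let a response $Y$ depend on covariates $\mathbf X=(X_1,\dots,X_d)^{\rm T}$, $d\ge2$, through the additive model

$$Y=g_0(\mathbf X)+\sigma_0\,\varepsilon,\qquad g_0(\mathbf x)=\mu_0+\sum_{j=1}^d g_{0,j}(x_j),\tag{1}$$

where $\varepsilon$ is independent of $\mathbf X$ and $\mathbb E g_{0,j}(X_j)=0$. Backfitting estimates the components one at a time by smoothing partial residuals.

To protect the fit against outliers, Boente, Martínez and Salibián-Barrera (2017) use local $M$-estimators as smoothers. They identify the population algorithm as a coordinate descent for $\mathbb E\rho\{(Y-g(\mathbf X))/\sigma_0\}$ and show that $g_0$ is the only minimizer of this objective. When the score $\psi=\rho'$ is strictly increasing, they prove that the objective decreases along the iterations. They suggest zero as a starting value, and their simulations lead them to recommend Tukey's bisquare loss, whose score is not monotone. This leaves open whether the algorithm reaches the minimizer that justifies it.

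There is good reason to expect that it does. With symmetric, strictly unimodal errors, the objective has no stationary point other than $g_0$, even when $\rho$ is bounded. In linear regression, Mei *et al.* (2018) use this property to show that gradient descent finds the bisquare estimator from any start in a bounded parameter set.

We show that the answer depends on the number of covariates and on the expected score $\lambda(u)=\mathbb E\psi(\varepsilon+u)$. Each smoother is taken to return a global minimizer of its loss. Under the regularity conditions of Section 2, our results are as follows.

- The population algorithm converges to $g_0$ for every design and regression function if and only if $d=2$ or $\lambda$ is non-decreasing. In all other cases there is a model in which it approaches a cycle, although every update is uniquely determined.
- For the bisquare loss and normal errors, the error can be multiplied by about $2+\sqrt5$ in every sweep. This happens with a linear regression function and three four-level covariates that are as close to independent as we wish.
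- In that example, the sample estimator computed with local constant smoothers from the zero start is inconsistent. With probability bounded away from zero, its error tends to infinity with the sample size.

For the square loss, the convergence of backfitting has been studied by Breiman and Friedman (1985), Buja *et al.* (1989), Mammen *et al.* (1999) and Xia (2009), among others. For quantile losses, Lee *et al.* (2010) require a consistent starting value. Freedman and Diaconis (1982) showed that redescending location estimators can be inconsistent when the errors are multimodal. Our errors may be normal, and the failure is caused by the iteration.

The closest precedent is Powell (1973), who constructed functions of three variables on which exact coordinate descent cycles. Grippo and Sciandrone (2000) and Tseng (2001) give conditions that exclude such behaviour, including the two-block case. Powell was free to choose his objective. Here the loss is prescribed, the model is correctly specified, and only the design and the starting error are free. We embed Powell's pattern of jumps in a design where the jumps balance the attraction of the true function. The positive half of our characterization uses familiar contraction and error-bound arguments (compare Luo and Tseng, 1992). Our main contributions are the converse, the divergence and the inconsistency.

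Section 2 treats the population algorithm and Section 3 its sample version. Section 4 gives two ways of restoring convergence at the population level. The proofs are in the Appendix.

## 2 The population version of the algorithm

We work under the following assumptions.

**E1** The error $\varepsilon$ has a bounded even density $f_0$ that is strictly decreasing on $[0,\infty)$.

**R1** The loss $\rho$ is even, non-constant and non-decreasing on $[0,\infty)$, with $\rho(0)=0$. Its derivative $\psi$ is bounded and Lipschitz, with Lipschitz constant $\Lambda$.

**A1** The components $g_{0,j}$ are bounded. For some $B<\infty$, the law of $\mathbf X$ has a density with values in $[1/B,B]$ with respect to the product of its marginals.

**Remark 2.1.** Assumption **E1** covers normal, Student and Cauchy errors. It requires unbounded support, since otherwise a bisquare fit can stall simply because all its large residuals receive zero weight. Assumption **R1** covers the Huber, Hampel, Cauchy, Welsch and bisquare losses. Assumption **A1** is the design condition of Stone (1985), written so as to allow discrete covariates.

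Put $\phi(u)=\mathbb E\{\rho(\varepsilon+u)-\rho(\varepsilon)\}$, so that $\phi'=\lambda$. Write the standardized error of an additive fit $g$ as $b=(g_0-g)/\sigma_0=\sum_jb_j(x_j)$. The excess of the objective over its minimum is

$$\Phi(b)=\mathbb E\,\phi(b(\mathbf X)),$$

and the estimating equations are $\mathbb E[\lambda(b(\mathbf X))\mid X_j]=0$, $1\le j\le d$. For bounded components they imply $\mathbb E[b\,\lambda(b)]=0$. Since $u\lambda(u)>0$ for $u\ne0$, their only solution is $g=g_0$.

**Algorithm 1.** Start from bounded components and any intercept. In each sweep, for $j=1,\dots,d$ in turn, replace $b_j$ by a measurable selection

$$b_j(x)\in\operatorname*{argmin}_{u\in\mathbb R}\ \mathbb E\Big[\phi\Big(u+\sum_{s\ne j}b_s(X_s)\Big)\ \Big|\ X_j=x\Big].\tag{2}$$

Denote the fit after $m$ sweeps by $g^{(m)}$.

This is Algorithm 1 of Boente *et al.* (2017), with each equation solved by a root that minimizes the loss. Their algorithm also centres the components and refits the intercept. That adds nothing to (2), because the last update has already minimized over constant shifts. The initial intercept is likewise irrelevant. By the *zero start* we mean that all initial components of the fit vanish.

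**Theorem 2.1.** *Assume **E1** and **R1**.*

*a) Suppose that $d=2$ or that $\lambda$ is non-decreasing. For every model satisfying **A1** and every run of Algorithm 1, there are $C<\infty$ and $\vartheta<1$ such that $\|g^{(m)}-g_0\|_\infty\le C\vartheta^m$.*

*b) Suppose that $d\ge3$ and that $\lambda$ is not non-decreasing. Then there is a model satisfying **A1**, with finite-valued covariates, in which the following holds from the zero start. Every minimizer in (2) is unique, the objective decreases strictly in every sweep, and $g^{(2m)}$ and $g^{(2m+1)}$ converge to two different functions, neither of which is $g_0$.*

If $\psi(u)\to0$ as $u\to\infty$, then $\lambda$ is positive on $(0,\infty)$ and tends to zero. Part (b) therefore applies to every redescending score satisfying **R1** and every error law satisfying **E1**. It also applies when $\lambda$ has a single, arbitrarily shallow dip.

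### 2.1 Divergence for the bisquare loss

The design in Theorem 2.1(b) is strongly dependent and may have many levels. For the bisquare loss, a much simpler design produces a worse failure. We add two assumptions.

**E2** All moments of $\varepsilon$ are finite.

**R2** The loss $\rho$ is constant outside a bounded interval, and $\psi'$ is Lipschitz.

Let $a_j,r_j\in\{-1,1\}$ for $j=1,2,3$, with indices read modulo 3. Divide the 64 sign patterns into the four classes

$$\mathcal C_0=\{a_1=a_2=a_3\},\qquad \mathcal C_j=\{a_j\ne a_{j+1}=a_{j+2}\},\quad j=1,2,3.$$

Fix $0<q\le1/50$ and give each pattern the probability $f/64$, where

$$f=1\ \text{ on }\mathcal C_0,\qquad f=1-q^2\,r_{j+1}(r_j+2r_{j+2})\ \text{ on }\mathcal C_j.\tag{3}$$

Let $\gamma=(1+\sqrt5)/2$. For constants $A>t_0>0$, set

$$X_1=Aa_1+t_0r_1,\quad X_2=Aa_2+t_0r_2,\quad X_3=\gamma Aa_3+qt_0r_3,\qquad Y=\sigma_0(X_1+X_2+X_3+\varepsilon).\tag{4}$$

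Each covariate is uniform on four points, and the density in **A1** is $f\in[1-3q^2,1+3q^2]$.

**Theorem 2.2.** *Assume **E1**, **E2**, **R1** and **R2**. There are $t_0$ and $A$ such that, in model (3)–(4) and from the zero start, every minimizer in (2) is unique, the objective decreases strictly in every sweep, and*

$$c\,(2+\sqrt5)^m\le\|g^{(m)}-g_0\|_\infty\le C\,(2+\sqrt5)^m,\qquad m\ge1,$$

*for some positive constants $c$ and $C$.*

At each update, the partial residuals form four distant groups of equal probability, and the smoother picks the group with the smallest spread. The correlations in (3) ensure that this is always an outermost group. The size of the new error component is therefore the sum of the sizes of the other two. Meanwhile the spreads shrink, which lowers the objective.

**Remark 2.2.** In both constructions, the levels can be replaced by disjoint closed intervals on which the components are constant. The iteration is unchanged. Cycling and divergence thus also occur with smooth components and a Lebesgue density that is bounded away from zero and infinity on its compact support.

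## 3 The sample version of the algorithm

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be a random sample from (3)–(4), and let $\widehat\sigma_0$ be a preliminary scale estimator. Consider Algorithm 2 of Boente *et al.* (2017) with local constant smoothers, a compactly supported kernel, and bandwidths small enough to separate the levels. With the same rule for choosing roots, its update is

$$\widehat g_j(x)\in\operatorname*{argmin}_{u\in\mathbb R}\sum_{i:\,X_{ij}=x}\rho\Big(\frac{Y_i-\widehat\mu-\sum_{s\ne j}\widehat g_s(X_{is})-u}{\widehat\sigma_0}\Big).\tag{5}$$

Let $\mathcal E_n(R)$ be the event that, from the zero start, all minimizers in (5) are unique and the fits converge to a limit $\widehat g_n$ with $\|\widehat g_n-g_0\|_\infty\ge R\sigma_0$. Put

$$\nu=\frac{\log\gamma}{4\log(1/q)}.$$

**Theorem 3.1.** *Assume **E1**, **E2**, **R1** and **R2**. The constants $t_0$ and $A$ in Theorem 2.2 can be chosen so that the following statements hold.*

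*a) If $\widehat\sigma_0\to\sigma_0$ in probability, then for some $c>0$,*

$$\liminf_{n\to\infty}\ \mathbb P\{\mathcal E_n(c\,n^{\nu})\}>0.$$

*b) Suppose that the errors are normal and that $\widehat\sigma_0=\sigma_0$. For every $\alpha>0$ there are $c,C>0$ with the following property. For every sufficiently large $R$, there is a non-empty open set of designs on the 64 points in (4) for which*

$$\mathbb P\{\mathcal E_n(R)\}\ge1-\alpha\qquad\text{whenever}\qquad CR^{1/\nu}\le n\le e^{cR^2}.$$

On the event constructed in the proof of (a), the sample iteration follows the population one for a number of steps proportional to $\log n$. Sampling noise then breaks the balance between the groups. By that time they are so far apart that the bisquare ignores all but one of them, and the algorithm converges where it stands. A larger sample lets the divergence run for longer.

**Remark 3.1.** Design (3) gives exactly equal probabilities to the four classes, and we do not claim that inconsistency survives a fixed perturbation. Part (b) shows that arbitrarily large errors do survive over a very wide range of sample sizes, with the regression function held fixed. Our negative results concern smoothers that minimize their loss globally. They make no claim about other rules for choosing roots or about local linear smoothers.

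## 4 Two convergent variants

The first remedy is a good starting value, as with the MM-estimators of Yohai (1987).

**Proposition 4.1.** *Assume **E1**, **R1** and **A1**. There is $\delta_0>0$, depending only on $\rho$, $f_0$, $B$ and $d$, such that the conclusion of Theorem 2.1(a) holds whenever $\|g^{(0)}-g_0\|_2\le\delta_0\sigma_0$.*

By Theorem 2.1(a), finitely many sweeps with the Huber loss provide such a start.

The second remedy needs no special start. It replaces the exact minimization (2) by one linear smoothing of pseudo-data, in the spirit of Oh *et al.* (2007):

$$g_j\ \leftarrow\ g_j+\frac{\sigma_0}{\Lambda}\,\mathbb E\Big[\psi\Big(\frac{Y-g(\mathbf X)}{\sigma_0}\Big)\ \Big|\ X_j\Big],\qquad j=1,\dots,d\ \text{ in turn}.\tag{6}$$

**Theorem 4.1.** *Assume **E1** and **R1**, and let $\mathbf X$ have finite support. From every start, iteration (6) converges geometrically to $g_0$ on that support.*

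This includes bounded losses and the designs of Theorems 2.1(b) and 2.2. The failures in those theorems are therefore caused by solving each univariate problem exactly.

## A Appendix: Proofs

We take $\sigma_0=1$. Suprema and oscillations are essential ones.

Under **E1** and **R1**, the function $\lambda$ is odd and bounded, and $|\lambda'|\le\Lambda$. The derivative $\lambda'=\psi'*f_0$ is Lipschitz, because $f_0$ has bounded variation. Moreover,

$$\lambda(u)=\int_0^\infty\psi(t)\{f_0(t-u)-f_0(t+u)\}\,dt>0\quad(u>0),\qquad \kappa:=\lambda'(0)=-2\int_0^\infty\psi\,df_0>0.$$

Hence $c_R:=\inf_{0<|u|\le R}\lambda(u)/u$ is positive for every $R$.

### A.1 Convergence

**Lemma A.1.** *Assume **A1** and let $\Phi_0$ be the initial value of $\Phi$. Suppose that $M>0$ satisfies $\phi(M)>2B^3\Phi_0$ and that $\lambda$ is non-decreasing on $[-R,R]$, where $R=(2d+1)M$. Then $\|b\|_\infty\to0$ geometrically.*

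*Proof.* Let $\Pi_{-j}$ be the product of the marginals other than the $j$-th. Just after coordinate $j$ is updated, compare the minimizer $b_j(x)$ with the candidate $b_j(x')$. By **A1**,

$$\mathbb E[\phi(b)\mid X_j=x]\le B^2\,\mathbb E[\phi(b)\mid X_j=x'].$$

Averaging over $x'$ and using **A1** again gives $\int\phi(b(x,\cdot))\,d\Pi_{-j}\le B^3\Phi_0$. Thus $|b(x,\cdot)|<M$ on a set of $\Pi_{-j}$-measure greater than $1/2$. Any two such sets meet, so $\operatorname{osc}b_j\le2M$. It follows that $\|b\|_\infty\le R$ from the end of the first sweep onwards.

For $u,v\in[-R,R]$, the bounds $0\le\lambda'\le\Lambda$ give

$$\phi(u)-\phi(v)-\lambda(v)(u-v)\ge\{\lambda(u)-\lambda(v)\}^2/(2\Lambda).$$

An update makes $\mathbb E[\lambda(b)\mid X_j]$ vanish. It therefore lowers $\Phi$ by at least $\|\lambda(b^{\rm old})-\lambda(b^{\rm new})\|_2^2/(2\Lambda)$. If a sweep lowers $\Phi$ by $G$, then at its end $\|\mathbb E[\lambda(b)\mid X_j]\|_2\le(2\Lambda dG)^{1/2}$ for every $j$.

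Split $b$ into a constant and $d$ centred components. These are orthogonal under the product measure, so their norms add up to at most $\{(d+1)B\}^{1/2}\|b\|_2$. Consequently,

$$c_R\|b\|_2^2\le\mathbb E[b\,\lambda(b)]\le\{2\Lambda d(d+1)BG\}^{1/2}\|b\|_2 .$$

Since $\Phi(b)\le\Lambda\|b\|_2^2/2$, the values after successive sweeps satisfy $\Phi_m\le C(\Phi_{m-1}-\Phi_m)$ and decay geometrically. Finally, apply the first paragraph from sweep $m$ onwards, with $M$ a fixed multiple of $\Phi_m^{1/2}$. □

**Proof of Theorem 2.1(a) and Proposition 4.1.** If $\lambda$ is non-decreasing, then $\phi$ is unbounded and Lemma A.1 applies with $M$ large. In general $\lambda$ increases near zero, so the lemma applies with a small $M$ whenever $\Phi_0\le\Lambda\delta_0^2/2$ is small enough. This proves the proposition.

Now let $d=2$ and $\Omega=\operatorname{osc}b_2$. The new value $u=b_1(x)$ solves $\mathbb E[\lambda(u+b_2)\mid X_1=x]=0$. Hence $-u$ lies between the extremes of $b_2$, and $\|b\|_\infty\le\Omega$. Write the equation with the weights $\lambda(u+b_2)/(u+b_2)\in[c_\Omega,\Lambda]$. It says that $-u$ is the mean of $b_2$ under a probability that dominates $c_\Omega/(B\Lambda)$ times the law of $X_2$. Therefore

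$$\operatorname{osc}b_1\le\{1-c_\Omega/(B\Lambda)\}\,\Omega .$$

The same factor serves at all later steps. □

### A.2 Cycling

The following lemma is a standard application of the Lyapunov–Perron method.

**Lemma A.2.** *Let $\mathcal M$ be a map with Lipschitz derivative near $0\in\mathbb R^N$. Suppose that $\mathcal M(0)=0$ and $D\mathcal M(0)e=\mu e$, where $0<\mu<1$. For every small $t>0$ there is an orbit $z_{m+1}=\mathcal M(z_m)$ with $|z_m-t\mu^me|\le Ct^2\mu^m$ for all $m\ge0$.*

*Proof.* Put $J=D\mathcal M(0)$ and $\mathcal N=\mathcal M-J$. Choose $r\in(\mu^2,\mu)$ different from the moduli of all eigenvalues of $J$. Let $\Pi_<$ and $\Pi_>$ be the spectral projections for moduli below and above $r$. The operator

$$(\mathcal Sy)_m=\sum_{0\le i<m}J^{m-1-i}\Pi_<y_i-\sum_{i\ge m}J^{m-1-i}\Pi_>y_i$$

is bounded for the norm $\sup_mr^{-m}|y_m|$, and $(\mathcal Sy)_{m+1}=J(\mathcal Sy)_m+y_m$. On the ball of radius $t$, the map $y\mapsto\mathcal S\{\mathcal N(t\mu^me+y_m)\}_m$ has values of norm $O(t^2)$ and Lipschitz constant $O(t)$. Its fixed point gives $z_m=t\mu^me+y_m$. □

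**Proof of Theorem 2.1(b).** It suffices to treat $d=3$. Further covariates can be taken independent of the others, with zero components. Their updates then minimize over constant shifts, and leave the fit unchanged because the third update was unique.

We use the following *stability property*. Consider a finite sum $\sum_im_i\phi(\cdot+y_i)$ with $m_i\ge0$ not all zero. Its global minimizers lie in the convex hull of the points $-y_i$. Suppose that the second derivative is positive at each of them. After a small change of the $m_i\ge0$ and $y_i$, every global minimizer is then one of the nearby critical points given by the implicit function theorem.

*Step 1: a double well.* Choose $a>0$ with $\lambda'(a)<0$, and let

$$U_\beta(x)=(1+\beta)\phi(x+a)+(1-\beta)\phi(x-a)+s_0\phi(x).$$

For small $s_0>0$, the even function $U_0$ has $U_0''(0)<0$, so zero does not minimize it. The function $s_0\mapsto\min U_0$ is concave, and $\phi(x)$ is a supergradient for every minimizer $x$. Wherever this function is differentiable, there are thus exactly two minimizers $\pm\delta$, with $\delta>0$. Sard's theorem, applied to $-\{\lambda(x+a)+\lambda(x-a)\}/\lambda(x)$ on $(0,\infty)$, shows that $U_0''(\delta)>0$ for almost every such $s_0$. Fix one.

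Since $\lambda$ is bounded and $\lambda(2\delta)\neq0$, the sequence $\lambda(2\delta i)$, $i\in\mathbb Z$, is not linear. Hence there is $y$ with

$$\lambda(y+2\delta)-2\lambda(y)+\lambda(y-2\delta)\ne0 .$$

By continuity we may assume that $a,y\in h\mathbb Z$ for some $h>0$.

For $s\ge0$, put $G(x)=U_\beta(x)+s\phi(x+x_++y)+s\phi(x+x_-+y)$ and consider the equations

$$G'(x_+)=G'(x_-)=0,\qquad G(x_+)=G(x_-)\tag{A.1}$$

in the unknowns $(x_+,x_-,\beta)$. At $s=0$ they are solved by $(\delta,-\delta,0)$. The Jacobian there is invertible, because $U_0''(\pm\delta)>0$ and $\phi(\delta+a)>\phi(\delta-a)$. For small $s>0$ we obtain a nearby solution with invertible Jacobian. By stability, $x_\pm$ are exactly the global minimizers of $G$. Also,

$$\Delta:=\tfrac s2\{\lambda(2x_++y)-2\lambda(x_++x_-+y)+\lambda(2x_-+y)\}\ne0 .$$

We fix such an $s$. It is also taken small enough for Step 4, where the required bound depends only on the choices already made.

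*Step 2: the design.* Let $T\in h\mathbb Z$ and $0<p\le1/12$, both to be chosen later, and put

$$V=\{v\in h\mathbb Z:\ |v|\le2|T|+a+|y|\}.$$

All three covariates take values in $V\cup\{\oplus,\ominus,*\}$. We call the levels other than $*$ *static*. They have nominal values $u^0_v=v$ for $v\in V$ and $u^0_\oplus=u^0_\ominus=0$.

Define symmetric weights $w_H$ on triples of levels as follows.

- A triple in $V^3$ with sum zero has weight 1.
- Identifying $\oplus,\ominus$ with $\pm1$, a triple $(r,r',r'')$ of these two levels has weight $1-p(rr'+r'r''+rr'')>0$.
- All other triples have weight 0.

Write $[c,c',c'']$ for half the sum of the six unit masses at the permutations of a triple, and put

$$w_L=(1+\beta)[*,0,a-T]+(1-\beta)[*,0,-a-T]+s_0[*,\oplus,-T]+s[*,*,y-2T]+\alpha[a,0,0].$$

The design probabilities are proportional to $w=w_H+\eta w_L+\eta^2$, with $\alpha,\eta>0$. They are all positive, so **A1** holds.

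Let $b^\ell$ be the error component produced by the $\ell$-th single update. By symmetry of $w$, the value $b^\ell(c)$ minimizes $F_c(\cdot\,;b^{\ell-1},b^{\ell-2})$, where

$$F_c(u;b',b'')=\sum_{c',c''}w(c,c',c'')\,\phi\{u+b'(c')+b''(c'')\}.$$

We divide $F_*$ by $\eta$, so that it has a non-trivial limit at $\eta=0$. Note that $F_c$ is symmetric in $(b',b'')$.

*Step 3: a periodic run.* We look for functions $b^\pm$ that take common values $u_c$ at the static levels and satisfy $b^\pm(*)=T+x_\pm$. We require that $u_c$ be the only minimizer of $F_c(\cdot\,;b^+,b^-)$ for static $c$, and that $T+x_\pm$ be the only minimizers of $F_*(\cdot\,;b^+,b^-)$. At $\eta=0$ and $u=u^0$ this is true, since $F_c$ is then a positive multiple of $\phi(\cdot-u^0_c)$ and $F_*(T+x)=G(x)$.

The first-order conditions at the static levels have the form $\mathcal H(u)+\eta\mathcal R=0$. Here $\mathcal R$ is a continuously differentiable function of $(u,x_\pm,\beta,\alpha,\eta)$, and

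$$\mathcal H_c(u)=\sum_{c',c''}w_H(c,c',c'')\,\lambda(u_c+u_{c'}+u_{c''}).$$

The nominal values add up to zero on every triple charged by $w_H$. By symmetry, therefore,

$$\langle u^0,\mathcal H(u)\rangle=0\quad\text{for every }u.\tag{A.2}$$

The matrix $D\mathcal H(u^0)$ is symmetric, with quadratic form $(\kappa/3)\sum w_H(c,c',c'')(\xi_c+\xi_{c'}+\xi_{c''})^2$. A vector in its kernel vanishes at $\oplus$, $\ominus$ and $0$, is odd on $V$, and satisfies $\xi_{v+h}=\xi_v+\xi_h$. So the kernel is spanned by $u^0$.

At $\eta=0$ and $u=u^0$, the definition of $w_L$ gives

$$\langle u^0,\mathcal R\rangle=C_0-\tfrac T2\{U_\beta'(x_+)+U_\beta'(x_-)\}-2Ts\,\lambda(x_++x_-+y)+\alpha a\lambda(a),$$

where $C_0$ does not depend on $T$, $\alpha$ or $p$. By (A.1), the right side equals $C_0+T\Delta+\alpha a\lambda(a)$. Choose $T$ so that $C_0+T\Delta<0$, and then $\alpha>0$ so that $\langle u^0,\mathcal R\rangle=0$.

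Now take as unknowns $u\in u^0+(u^0)^\perp$, $(x_+,x_-,\beta)$ and $\alpha$, and impose three groups of equations:

1. the projection of $\mathcal H+\eta\mathcal R$ on $(u^0)^\perp$ vanishes;
2. (A.1) holds with $F_*(T+\cdot\,;b^+,b^-)$ in place of $G$;
3. $\langle u^0,\mathcal R\rangle=0$.

At $\eta=0$ the Jacobian is block triangular with invertible diagonal blocks. Hence there is a solution for small $\eta$, continuous in $\eta$. By (A.2), it satisfies all the static first-order conditions. Stability then gives the required sets of minimizers. Thus $b^-,b^+,b^-,\dots$ is a run of the algorithm, with a tie at the level $*$ in each step.

*Step 4: removing the ties.* Near this run, consider the smooth recursion that follows the nearby critical points. At the level $*$, it takes the one near $T+x_+$ for even $\ell$ and the one near $T+x_-$ for odd $\ell$. Let $\mathcal M$ be the two-step map $(b^{2m},b^{2m-1})\mapsto(b^{2m+2},b^{2m+1})$. It fixes $(b^+,b^-)$ and has a Lipschitz derivative.

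Let $\Gamma_\ell$ be the value of $F_*$ at the first of these two critical points minus its value at the second. It vanishes on the periodic run. By stability, it suffices to find a nearby orbit, converging to that run, on which $(-1)^\ell\Gamma_\ell<0$ for all $\ell\ge1$.

Linearize first at $\eta=0$. The static perturbations satisfy

$$\xi^\ell=-P(\xi^{\ell-1}+\xi^{\ell-2}),$$

where $P$ is the stochastic matrix with $P(c,c')\propto\sum_{c''}w_H(c,c',c'')$. It has one block on $V$, which does not depend on $p$, and one on $\{\oplus,\ominus\}$, with eigenvalues $1$ and $-p$.

Choose $\varrho\in[1/5,1/4]$ such that neither $\varrho$ nor $-\varrho$ is a characteristic root of the recursion on $V$, and set $p=\varrho^2/(1-\varrho)$. The characteristic roots on $\{\oplus,\ominus\}$ are then $-\varrho$, $\varrho/(1-\varrho)$ and $e^{\pm2\pi i/3}$. The derivative of $\mathcal M$ is block triangular, and its block for the level $*$ has norm $O(s)$. Hence $\varrho^2$ is a simple eigenvalue.

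The corresponding solution of the linearized recursion satisfies $\xi^{\ell+2}=\varrho^2\xi^\ell$, vanishes on $V$, and can be normalized so that

$$\xi^\ell(\oplus)=-\xi^\ell(\ominus)=-(-\varrho)^\ell .$$

The linearized equation at $*$ gives $|\xi^\ell(*)|\le C\varrho^\ell+Cs\{|\xi^{\ell-1}(*)|+|\xi^{\ell-2}(*)|\}$, with $C$ independent of $s$, $T$ and $\varrho$. For small $s$ it follows that $|\xi^\ell(*)|\le2C\varrho^\ell$. The derivative of $\Gamma_\ell$ in this direction is therefore

$$\frac{s_0}2\{\lambda(x_+)-\lambda(x_-)\}\{\xi^{\ell-1}(\oplus)+\xi^{\ell-2}(\oplus)\}+O(s\varrho^\ell)=-(-\varrho)^\ell\Big[\frac{s_0}{2p}\{\lambda(x_+)-\lambda(x_-)\}+O(s)\Big].$$

For small $s$ this has the required sign.

For small $\eta>0$, the simple real eigenvalue persists, and so do the signs of the derivatives of $\Gamma_1$ and $\Gamma_2$ along its eigenvector. Fix such an $\eta$. For small $t$, the orbit given by Lemma A.2 has $(-1)^\ell\Gamma_\ell<0$ for all $\ell\ge1$.

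Take $g_{0,1}=0$, and let $g_{0,2}$ and $g_{0,3}$ be the centred versions of the initial functions $b^{-1}$ and $b^0$ of this orbit. The zero start then produces the orbit, up to constants that cancel in the fit. All minimizers are unique and the value at $*$ changes in every sweep, so the objective decreases strictly. After even and odd sweeps, the error converges to

$$b^+(x_1)+b^-(x_2)+b^+(x_3)\qquad\text{and}\qquad b^-(x_1)+b^+(x_2)+b^-(x_3),$$

respectively. These functions differ at $(*,*,*)$, and both are close to $a\neq0$ at $(a,0,0)$. □

### A.3 Divergence and inconsistency

Put $\bar\rho=\sup\rho-\rho$ and $k(u)=\mathbb E\bar\rho(\varepsilon+u)=k(0)-\phi(u)$. By **E2** and **R2**, the quantity

$$\omega(D)=\sup_{|u|\ge D/3}\{k(u)+|k'(u)|+|k''(u)|\}$$

decreases faster than every power of $D$. Set $\theta_\ell=t_0q^{\ell+1}$ and $D_\ell=A\gamma^{\ell-2}$.

We treat the population and the sample together. Suppose that each of the 64 design points carries a function $K_{\mathbf x}\in C^2(\mathbb R)$ such that, for some $\tau,\zeta\ge0$,

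$$\sup_u\big|K_{\mathbf x}^{(i)}(u)-f(\mathbf x)\{1+\tau\mathbb I_{\mathcal C_3}(\mathbf x)\}\,k^{(i)}(u)\big|\le\zeta,\qquad i=0,1,2.\tag{A.3}$$

Start from $b^{-1}(x_2)=x_2$ and $b^0(x_3)=x_3$. At step $\ell\ge1$, with $j\equiv\ell\pmod 3$, let

$$b^\ell(x_j)\in\operatorname*{argmax}_u\sum_{x_{j+1},\,x_{j+2}}K_{\mathbf x}\{u+b^{\ell-2}(x_{j+1})+b^{\ell-1}(x_{j+2})\}.\tag{A.4}$$

The total error after step $\ell$ is the sum of $b^\ell$, $b^{\ell-1}$ and $b^{\ell-2}$, each evaluated at its own coordinate.

**Lemma A.3.** *There are positive constants $c_1,t_0,A,L_0$ with the following properties.*

*i) If $\tau=\zeta=0$, all maximizers in (A.4) are unique, and the supremum norm of the total error is of exact order $\gamma^\ell$.*

*ii) Let $L\ge L_0$ with $L\equiv2\pmod3$. Suppose that*

$$0.4\le\frac{\tau k(0)}{\kappa q^3\theta_{L-2}^2}\le0.6,\qquad\zeta\le c_1\tau,\qquad K_{\mathbf x}(u)=0\ \text{ for all }\mathbf x\text{ and }|u|\ge D_L/3 .$$

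*Then all maximizers are unique, and the total error converges to a function of supremum norm at least $D_L/2$.*

*The same constants serve for all losses $\rho(\cdot/s)$ with $s$ in a neighbourhood of 1.*

*Proof.* All implied constants depend only on $q$, $\rho$ and $f_0$, and are uniform for $s$ near 1. We choose $c_1$ and $t_0$ small. We then choose $A\ge9$ large, in particular so that $\omega(D_\ell)\le\theta_\ell^3$ for all $\ell\ge1$. At the level with signs $(a,r)$, write

$$b^\ell=z^\ell_a+t^\ell_a\,r,\qquad d_\ell=(z_+^\ell-z_-^\ell)/2 .$$

*One step.* Suppose that $|t_\pm^{\ell-1}|,|t_\pm^{\ell-2}|\le t$ and that the four numbers $z^{\ell-2}_{a_{j+1}}+z^{\ell-1}_{a_{j+2}}$ are at least $D$ apart. Fix $(a_j,r_j)=(a,r)$. The four values of $(a_{j+1},a_{j+2})$ correspond to the four classes. For the class $\mathcal C_i$, let $Z_i$ be the corresponding number and put

$$\xi_i=t^{\ell-2}_{a_{j+1}}r_{j+1}+t^{\ell-1}_{a_{j+2}}r_{j+2}.$$

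Here $(r_{j+1},r_{j+2})$ is given the probabilities $f/4$, which add up to one by (3). With $\tau_i=\tau\mathbb I\{i=3\}$, one quarter of the criterion in (A.4) equals

$$\sum_{i=0}^3(1+\tau_i)\,\mathbb E\,k(u+Z_i+\xi_i),$$

up to an error that is $O(\zeta)$ together with its first two derivatives.

Fix $u_0>0$ with $k''\le-\kappa/2$ on $[-2u_0,2u_0]$, and let $t,\tau,\zeta,1/D$ be small. On each interval $|u+Z_i|\le u_0$, this criterion has second derivative at most $-\kappa/4$ and maximum close to $k(0)$. Outside these intervals it is at most $k(u_0/2)+o(1)$. So every global maximizer is one of the four interval maximizers $u_i$. By Taylor's formula, these points and their values $M_i$ satisfy

$$\begin{aligned}u_i&=-Z_i-\mathbb E\xi_i+O\{t^2+\zeta+\omega(D)\},\\ M_i&=(1+\tau_i)k(0)-\tfrac\kappa2\operatorname{Var}\xi_i+O\{t^3+\tau t^2+\zeta+\omega(D)\}.\end{aligned}\tag{A.5}$$

*Growth.* If $t_\pm^{\ell-2}=1$ and $t_\pm^{\ell-1}=q$, direct calculation from (3) gives the following values.

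| class | $-r\,\mathbb E\xi_i$ | $1+q^2-\operatorname{Var}\xi_i$ |
|---|---|---|
| $\mathcal C_j$ | $q^2$ | $4q^3+q^4$ |
| $\mathcal C_{j+1}$ | $2q^3$ | $2q^3+4q^6$ |
| $\mathcal C_{j+2}$ | $2q^2+q^3$ | $q^4(2+q)^2$ |
| $\mathcal C_0$ | $0$ | $0$ |

Thus $\mathcal C_j$ has the smallest variance, by a margin of at least $2q^3$.

We show by induction that step $\ell$ selects $\mathcal C_j$ at every level, and that

$$e_\ell:=\max_a|t_a^\ell/\theta_\ell-1|=O(t_0),\qquad|d_\ell-A\gamma^{\ell+1}|\le\gamma^{\ell+1}-1.\tag{A.6}$$

The induction covers all $\ell$ in case (i) and $\ell\le L+1$ in case (ii). The bounds (A.6) hold for $\ell=-1,0$.

If they hold before step $\ell$, the four centres are separated by $2\min(d_{\ell-2},d_{\ell-1}-d_{\ell-2})\ge D_\ell$. By (A.5), for $i\ne j$,

$$M_j-M_i\ge\{\kappa q^3-O(t_0+c_1)\}\,\theta_{\ell-2}^2-\tau_ik(0).$$

In case (i) the last term is zero. In case (ii) it is at most $0.6\,\kappa q^3\theta_{\ell-2}^2$ for $\ell\le L$, and it is zero for $\ell=L+1$ because then $j=3$. So the right side is positive and $u_j$ is the unique maximizer.

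On $\mathcal C_j$ we have $a_{j+1}=a_{j+2}=-a$. Since $\zeta=O(\theta_\ell^2)$, (A.5) gives

$$t_a^\ell=q^2t_{-a}^{\ell-2}+O(\theta_\ell^2),\qquad d_\ell=d_{\ell-1}+d_{\ell-2}+O(\theta_\ell^2).$$

The constants here require only $e_{\ell-1},e_{\ell-2}\le1$. Thus $e_\ell\le e_{\ell-2}+O(\theta_\ell)$, and these increments add up to $O(t_0)$. The remainder in the recursion for $d_\ell$ is at most 1, and $\gamma^2=\gamma+1$. This proves (A.6). The total error is $O(\theta_\ell)$ on $\mathcal C_j$ and has oscillation of order $\gamma^\ell$, which proves (i).

*Convergence in case (ii).* We claim that every step after $L+1$ selects $\mathcal C_3$, keeps $|t_\pm^\ell|\le2\theta_L$, and leaves all components within a constant $C_1$ of their values at step $L+1$. The constant $C_1$ is determined below and does not depend on $L$.

Suppose that this holds before step $\ell\ge L+2$. The centres are then separated by at least $D_{L+1}-4C_1$, which exceeds $D_L$ if $L_0$ is large. Moreover,

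$$\tfrac\kappa2\operatorname{Var}\xi_i\le8\kappa\theta_L^2\le0.16\,\kappa q^3\theta_{L-2}^2,\qquad\text{whereas}\qquad\tau k(0)\ge0.4\,\kappa q^3\theta_{L-2}^2.$$

By (A.5), the class $\mathcal C_3$ is selected, and $|t_\pm^\ell|\le6q^2\theta_L+O(\theta_L^2)\le2\theta_L$. The total error is $O(\theta_L)$ on $\mathcal C_3$. On the other classes its absolute value exceeds $D_L/3$, so they contribute nothing to the criterion.

It remains to bound the movement. Consider $H=\sum_{\mathbf x\in\mathcal C_3}K_{\mathbf x}(b(\mathbf x))$ as a function of the twelve component values. Restrict it to the convex set on which $|b|\le u_0$ throughout $\mathcal C_3$, and let $H^*$ be its maximum there. By (A.3), $H$ is a strongly concave function of the vector $(b(\mathbf x))_{\mathbf x\in\mathcal C_3}$, which is a fixed linear image of the component values. Hence $H^*-H\le C|\nabla H|^2$.

Let $H_i$ be the value of $H$ after step $i$, and let $\delta_i$ be the length of that step. Each step from $L+1$ to $\ell$ annuls the gradient of $H$ in its own block. Therefore

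$$H_i-H_{i-1}\ge c\,\delta_i^2\quad(L+2\le i\le\ell),\qquad|\nabla H_i|\le C(\delta_i+\delta_{i-1})\quad(L+3\le i\le\ell).$$

It follows that $H^*-H_i\le C(H_i-H_{i-2})$. So $H^*-H_i$, and with it $\delta_i$, is bounded by a decreasing geometric sequence in $i-L$, with constants independent of $L$ and $\ell$. The sum of the bounds for $\delta_i$ defines $C_1$ and closes the induction.

The steps are summable, so the components converge. The limiting centres are at least $D_L$ apart, which proves (ii). □

**Proof of Theorem 2.2.** With $K_{\mathbf x}=f(\mathbf x)k$, recursion (A.4) is Algorithm 1 from the zero start. Apply Lemma A.3(i) with $\ell=3m$, noting that $\gamma^3=2+\sqrt5$. The objective decreases strictly because the minimizers are unique and, by (A.6), the components change in every sweep. □

**Proof of Theorem 3.1.** Let $P_\tau$ be the design with probabilities $f(1+\tau\mathbb I_{\mathcal C_3})/\{64(1+\tau/4)\}$, so that $P_0$ is (3). Put $\tau_L=\kappa q^3\theta_{L-2}^2/\{2k(0)\}$. Then $D_L$ is of exact order $\tau_L^{-2\nu}$.

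Iteration (5) is (A.4) with

$$K_{\mathbf x}(u)=\frac{64(1+\tau/4)}n\sum_{i=1}^n\mathbb I\{\mathbf X_i=\mathbf x\}\ \bar\rho\Big(\frac{\varepsilon_i+u}{\widehat\sigma_0}\Big).$$

Let $W_n$ be the largest absolute difference between the empirical and true probabilities of the events $\{\mathbf X=\mathbf x,\ \varepsilon\le t\}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EW_n\le Cn^{-1/2}$ for every design.

Suppose that the design probabilities are within $\upsilon$ of those of $P_\tau$ and that $\widehat\sigma_0$ is close to 1. The functions $\bar\rho,\bar\rho',\bar\rho''$ have bounded variation. Integration by parts therefore gives (A.3) for the loss $\rho(\cdot/\widehat\sigma_0)$, with $\zeta\le C(\upsilon+W_n)$. Take $\tau=\tau_L$ with $L\equiv2\pmod 3$ large. By Lemma A.3(ii), there is $c_2>0$ such that $\mathcal E_n(D_L/2)$ occurs whenever

$$\upsilon+W_n\le c_2\tau_L,\qquad\max_{i\le n}|\varepsilon_i|\le D_L/4,\qquad|\widehat\sigma_0-1|\le c_2.\tag{A.7}$$

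(a) For a large constant $M$, let $L$ be the largest integer congruent to 2 modulo 3 with $\tau_L\ge Mn^{-1/2}$. Then $n\tau_L^2\le M^2q^{-12}$, and $D_L$ is of order $n^\nu$. Let $Q_n$ and $\mathbb P$ be the laws of the sample under $P_{\tau_L}$ and $P_0$. We have

$$\mathbb E\,(dQ_n/d\mathbb P)^2\le(1+\tau_L^2)^n\le C_M.$$

By the Cauchy–Schwarz inequality, $Q_n(E)^2\le C_M\,\mathbb P(E)$ for every event $E$. In particular, $\widehat\sigma_0\to1$ in probability under $Q_n$.

Under $Q_n$ we have $\upsilon=0$, and the first condition in (A.7) has probability at least $3/4$ if $M$ is large. The second has probability tending to one, by **E2**. Hence, for large $n$,

$$Q_n\{\mathcal E_n(D_L/2)\}\ge\tfrac12\qquad\text{and so}\qquad\mathbb P\{\mathcal E_n(D_L/2)\}\ge\frac1{4C_M}.$$

(b) Let $L$ be the smallest integer congruent to 2 modulo 3 with $D_L\ge2R$, so that $\tau_L^{-2}$ is of order $R^{1/\nu}$. Take the open set of designs with $\upsilon<c_2\tau_L/2$. The probability that (A.7) fails is at most

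$$\frac{C'}{\tau_L\sqrt n}+2n\,e^{-c'R^2}.$$

This is at most $\alpha$ in the stated range of $n$, provided that $C$ and $R$ are large and $c<c'$. □

### A.4 The pseudo-data iteration

**Proof of Theorem 4.1.** The update is $b_j\leftarrow b_j-\Lambda^{-1}\mathbb E[\lambda(b)\mid X_j]$. It lowers $\Phi$ by at least $\Lambda/2$ times its squared $L_2$ length. Let $b^{(m)}$ be the error after $m$ sweeps and $\Phi_m=\Phi(b^{(m)})$. Put $N(b)=\sum_j\|\mathbb E[\lambda(b)\mid X_j]\|_2$. Since $\lambda$ is Lipschitz,

$$\Phi_m-\Phi_{m+1}\ge c\,\{N(b^{(m)})^2+\|b^{(m+1)}-b^{(m)}\|_\infty^2\}.\tag{A.8}$$

Because the support is finite, every additive function $v$ satisfies

$$|\mathbb E[v\,\lambda(b)]|\le C\,N(b)\,\|v\|_\infty.\tag{A.9}$$

If the iterates are bounded, taking $v=b$ gives $N(b)^2\ge c\,\Phi(b)$, and (A.8) yields geometric convergence. They are bounded if $\phi$ is unbounded. It remains to exclude escape to infinity when $\phi$ is bounded.

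In that case put $k=\sup\phi-\phi>0$. Since $\lambda$ is integrable and both $\lambda$ and $\lambda'$ are Lipschitz, they both vanish at infinity. Taylor's formula and the positivity of $k$ give $\lambda(u)^2\le2k(u)\sup_{t\ge u}|\lambda'(t)|$ for $u>0$. Thus $\lambda^2=o(k)$ at infinity.

Take a subsequence along which every $b^{(m)}(\mathbf x)$ converges in $[-\infty,\infty]$, and let $S$ be the set of points with a finite limit. Restrictions of additive functions to $S$ form a closed space, so some additive $v$ agrees with the limits on $S$. By (A.8) and (A.9), $\mathbb E[\mathbb I_S\,v\,\lambda(v)]=0$. Hence every finite limit is zero. The increments tend to zero by (A.8). So there is a fixed set $S$ such that, along the whole sequence, $b^{(m)}\to0$ on $S$ and $|b^{(m)}|\to\infty$ off $S$.

Write $\Phi_\infty=\lim\Phi_m$, $Q_m=\mathbb E[\mathbb I_S\,\phi(b^{(m)})]$ and $T_m=\mathbb E[\mathbb I_{S^c}\,k(b^{(m)})]$. Then

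$$0\le\Phi_m-\Phi_\infty=Q_m-T_m,$$

so $T_m\le Q_m$. Choose an additive $v_m$ that agrees with $b^{(m)}$ on $S$ and satisfies $\|v_m\|_\infty\le CQ_m^{1/2}$. Since $u\lambda(u)\ge\phi(u)$ near zero, for large $m$ we have

$$\mathbb E[v_m\lambda(b^{(m)})]\ge Q_m-o\{(T_mQ_m)^{1/2}\}\ge Q_m/2 .$$

Now (A.9) gives $N(b^{(m)})^2\ge cQ_m\ge c(\Phi_m-\Phi_\infty)$. We conclude by the usual finite-length argument for such inequalities (Absil *et al.*, 2005). By (A.8), $\Phi_m-\Phi_\infty$ decays geometrically and the increments are summable. The iterates are therefore bounded. □
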